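# Hiding Few Entries Reduces Every Inference Attack to a Stable One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner who may hide entries, but not alter them, must decide how much to hide without knowing which inference technique will be used. We show that only stable techniques matter. The table is drawn from an arbitrary known distribution on a finite domain, and an adversary who knows the owner's algorithm tries to assert one of $m$ sensitive claims. An attack is $\rho$-stable if changing $d$ entries moves its output distribution by at most $\rho d$ in squared Hellinger distance. We prove that the owner can hide at most $2\ln(m+1)/\rho$ additional entries of each table, in expectation, so that no attack on the result outperforms the best $\rho$-stable attack that sees those entries. Conversely, hiding or altering far fewer than $1/\rho$ entries barely affects such an attack. It follows that, for $\varepsilon\le1$, hiding $O(\log(m+1)/(\varepsilon\delta))$ entries in expectation makes every adversary no stronger than an $(\varepsilon,\delta)$-differentially private one. This bound is optimal for small $\delta\le\varepsilon$ and polynomially many or more claims. We also obtain a conversion from erasure-robust algorithms to private ones for arbitrary finite tasks. The results are information-theoretic, and we do not claim efficient algorithms.

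## 1 Introduction

Organizations that share a table often have to withhold some facts about individuals, such as a diagnosis or a credit rating. Blanking these facts is rarely enough, because the remaining entries are correlated with them. When the published values must stay truthful, the only remedy is to hide further entries.

Li, Shirani-Mehr, and Yang [1] studied how to hide few entries so that no association rule infers anybody's value with high confidence. They noted that the right defense depends on the inference technique that the owner expects. In this paper we ask what it costs to defend against all techniques at once. Several factors make the question difficult. First, the adversary can learn from the positions of the hidden entries [2]. Secondly, he can choose his victim after seeing the published table. Thirdly, the correlations are arbitrary, so one hidden entry may help many individuals or none.

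One obstacle is evident. If an attack hardly reacts to changes in a few entries, then hiding a few entries cannot defeat it. We prove that, up to a logarithmic factor, this is the only obstacle.

For an arbitrary known distribution on finite tables and $m$ sensitive claims, we make the following contributions.

(i) We show that hiding $2\ln(m+1)/\rho$ entries in expectation reduces every attack to the level of the best $\rho$-stable attack, with no additive loss. The bound does not depend on the size of the table (Theorem 1).

(ii) We deduce a result that involves no distribution. Any randomized algorithm for a finite task with nonnegative payoffs that tolerates erasures has a stable, and hence approximately differentially private, counterpart that is nearly as good on every input (Theorem 2).

(iii) We characterize the cost of keeping *every* published table safe, up to a logarithmic factor and a fixed slack in the confidence threshold (Theorem 3).

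(iv) We show that the logarithmic factors are necessary. So is the dependence on the privacy parameters, for small $\delta\le\varepsilon$ and $m\ge\mathrm{poly}(1/\delta)$ (Theorem 4).

### 1.1 Related Work

We summarize the closest topics.

*Hiding correlated entries* [3–5]: Ye, Cho, and El Rouayheb [3] express perfectly private erasure as a linear program. They give upper and lower bounds that agree in special cases, such as one sensitive position in a Markov chain. Recent work treats local redaction of Markov data [4] and deletion under database dependencies [5]. We assume no dependency structure, and we bound the confidence in each claim separately, as in [1].

*Adversarial classification* [6, 7]: The best accuracy for one label under perturbations is given by an optimal transport problem. In our setting many claims can hold together, and entries can only be hidden.

*Robustness and privacy* [8–10]: Asi et al. [8] and Hopkins et al. [9] turn estimators that withstand corruptions into differentially private ones. Linder et al. [10] privately evaluate real-valued functions, with accuracy governed by their behavior under deletions. Theorem 2 differs in three ways. (1) The payoff is arbitrary, and need not come from a distance between answers. (2) The algorithm need only be good in expectation over its coins, and only under erasures. (3) The privacy obtained is weaker than in those works, which Theorem 4 shows to be unavoidable.

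*Techniques*: Placing the observed data at a random time in a stationary Markov chain is an idea of Besag and Clifford [11]. The Feynman–Kac bound on time averages is standard; see Wu [12]. Reversible chains arise as duals of Euclidean distance constraints in the work of Ball [13] and of Sun et al. [14]. To our knowledge, the use of these tools to turn the limitations of stable attacks into a hiding scheme is new.

## 2 Data-Privacy Framework

As in [1], a table has three types of entries.

- A **positive entry** must be published. All probabilities below are conditional on the positive entries.
- A **negative entry** holds a sensitive value. It is always replaced by NULL, and it is not counted in the cost.
- An **unmarked entry** may be published or hidden.

The $n\ge1$ unmarked entries form a vector $X\in\Sigma^n$, where $\Sigma$ is finite. We call $X$ simply the *table*. Its joint distribution with the negative entries is arbitrary and known to both parties. We write $\mu$ for the distribution of $X$ and $d$ for Hamming distance.

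There are $m\ge1$ *claims* $E_1,\dots,E_m$. A claim is any event determined by the entries, for example "individual $t$ has value $s$." Let $f_j(x)=\Pr[E_j\mid X=x]$, with $f_j(x)=0$ if $\mu(x)=0$. The owner's confidence threshold, called *minconf* in [1], is $\theta\in(0,1)$. Here confidence means the true conditional probability, in place of the empirical confidence of a rule.

### 2.1 Publishing Schemes

An *editing scheme* publishes a random $Y\in(\Sigma\cup\{\mathrm{NULL}\})^n$, which may depend on all entries. Its *cost* is $\mathbb E\,d(X,Y)$. It is a *hiding scheme* if $Y_i\in\{X_i,\mathrm{NULL}\}$ for all $i$. It is *blind* if it does not read the negative entries.

A scheme is *$\theta$-safe* if $\Pr[E_j\mid Y=y]\le\theta$ for every $j$ and every output $y$ of positive probability. Let $\mathrm{Hide}(\theta)$ and $\mathrm{Edit}(\theta)$ be the infimum costs of $\theta$-safe hiding and editing schemes. Clearly $\mathrm{Edit}(\theta)\le\mathrm{Hide}(\theta)$.

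### 2.2 Inference Attacks

An *attack* is a randomized map from what the adversary sees to one of $M=m+1$ actions. Action $j\ge1$ asserts $E_j$ and pays $\mathbf 1_{E_j}-\theta$. Action $0$ abstains and pays $0$. The *advantage* of an attack is its expected payoff. The best advantage against a scheme is

$$\mathbb E\max\bigl\{0,\ \max_j \Pr[E_j\mid Y]-\theta\bigr\},$$

which is zero exactly when the scheme is $\theta$-safe. Let $\mathrm{Leak}(h)$ be the infimum of this quantity over hiding schemes of cost at most $h$.

We compare such attacks with restricted attacks that see all of $X$. For nonnegative vectors $p,q$, put

$$H(p,q)=\sum_j\bigl(\sqrt{p_j}-\sqrt{q_j}\bigr)^2 .$$

Let $\varphi(x)$ be the distribution of an attack's action on table $x$. The attack is *$\rho$-stable* if

$$H(\varphi(x),\varphi(y))\le\rho\,d(x,y)\qquad\text{for all }x,y. \tag{1}$$

Let $\mathrm{Stab}(\rho)$ be the largest advantage of a $\rho$-stable attack.

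For probability vectors, total variation distance satisfies $H/2\le\mathrm{TV}\le\sqrt H$. For example, mining association rules from a random sample of $s$ out of $N$ records, and applying them to the positive entries, is $(2s/N)$-stable.

An attack is *$(\varepsilon,\delta)$-differentially private* [15] if $\varphi(x)(I)\le e^\varepsilon\varphi(y)(I)+\delta$ for every set $I$ of actions whenever $d(x,y)=1$. Let $\mathrm{DP}(\varepsilon,\delta)$ be the largest advantage of such an attack. Note that privacy here is a restriction on the adversary.

## 3 Characterization Results

In this section we state the results. The proofs are in Sections 4–6.

**Theorem 1.** *Let $\rho>0$.*

*(a) There is a blind hiding scheme that hides at most $2\ln M/\rho$ entries in expectation on every table, and against which no attack has advantage greater than $\mathrm{Stab}(\rho)$.*

*(b) Against every editing scheme of cost $h$, some attack has advantage at least $\mathrm{Stab}(\rho)-\sqrt{\rho h}$.*

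*Consequently, for all $h,\gamma>0$,*

$$\mathrm{Stab}\!\left(\frac{\gamma^2}{h}\right)-\gamma\ \le\ \mathrm{Leak}(h)\ \le\ \mathrm{Stab}\!\left(\frac{2\ln M}{h}\right).$$

**Corollary 1.** *For $0<\varepsilon\le1$ and $\delta>0$,*

$$\mathrm{Leak}\!\left(\frac{4\ln M}{\varepsilon\delta}\right)\le\mathrm{DP}(\varepsilon,\delta).$$

*Conversely, $\mathrm{Leak}(h)\ge\mathrm{DP}(\varepsilon,\delta)-(\varepsilon+\delta)h$ for every $h$.*

The first bound is informative only when $\varepsilon\delta>4\ln M/n$, so $\delta$ is larger than the values normally used for data release. Theorem 4 shows that this cannot be avoided.

The next theorem involves neither a distribution nor claims. Stability and privacy are defined for algorithms exactly as for attacks.

**Theorem 2.** *Consider a task with $M\ge2$ possible answers, in which answer $j$ on table $x$ pays $v(x,j)\ge0$. Let $h\ge1$ and $0<\gamma<1$. Suppose a randomized algorithm has expected payoff at least $c(x)\ge0$ whenever it is given $x$ with at most $h$ entries hidden. Then some $\rho$-stable algorithm, with $\rho=2\ln M/(\gamma h)$, has expected payoff at least $(1-\gamma)c(x)$ on every $x$. This algorithm is $(\varepsilon,2\rho/\varepsilon)$-differentially private for all $0<\varepsilon\le1$.*

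Theorem 1 controls the expected excess confidence. To describe schemes whose every output is safe, we let the adversary vary the size of his bets. A *stable bet* is a map $\varphi$ from the support of $\mu$ to $[0,\infty)^m$ that satisfies (1) there with $\rho=1$. Define

$$\mathrm{Gain}(\theta)=\sup_{\varphi\text{ a stable bet}}\ \mathbb E\sum_j\varphi_j(X)\,(\mathbf 1_{E_j}-\theta).$$

**Theorem 3.** *For $0<\gamma<1-\theta$,*

$$\mathrm{Gain}(\theta+\gamma)\le\frac2\gamma\,\mathrm{Edit}(\theta),\qquad
\mathrm{Hide}(\theta+\gamma)\le\frac2\gamma\ln\!\left(\frac{2mn}{\gamma}\right)\mathrm{Gain}(\theta)+1 .$$

*When the second bound is finite, a blind scheme achieves it.*

In particular, with a fixed slack in the threshold, the freedom to alter entries and to read the sensitive values saves at most a logarithmic factor and one entry.

**Theorem 4.** *Let $0<\alpha\le1$ and $0<\delta\le\varepsilon\le\alpha/200$, and let $k\ge\max\{20,\ln(1/\delta)\}$ be an integer. There are a number $B\ge\alpha^2/(2304\,\varepsilon\delta)$ and an instance with binary entries, $\theta=1/2$, and $\ln(mn)=O(k)$, such that:*

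*(a) $\mathrm{DP}(\varepsilon,\delta)\le\alpha$ and $\mathrm{Edit}(1/2)\le2B$.*

*(b) A single attack has advantage at least $0.36$ against every hiding scheme of cost at most $kB/20$. It also has expected payoff at least $0.36$ on every table of positive probability with any $kB/20$ or fewer entries hidden.*

Take $\alpha=0.1$, so that $kB/20=\Omega(\ln M/(\varepsilon\delta))$. In this parameter range, the costs in Corollary 1 and Theorem 1(a) are then optimal up to a constant factor. So is the product $\varepsilon\delta$ in Theorem 2, as one sees by adding $1/2$ to all payoffs and taking $\gamma=0.1$.

The same instance has $\mathrm{Gain}(0.6)\le40B$ by Theorem 3. It has $\mathrm{Hide}(0.8)\ge kB/20$, because a $0.8$-safe scheme allows advantage at most $0.3$. Thus the logarithm in Theorem 3 is also necessary.

## 4 Computing a Partial Table

In this section we prove Theorems 1 and 2. The main idea is that finding the best stable attack is a convex program, and its Lagrange multipliers are the edge weights of a reversible Markov chain on tables. The owner runs this chain through the true table and hides every entry that changes.

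### 4.1 Weights from Stable Attacks

Let $\Omega\subseteq\Sigma^n$. For weights $w_{xy}=w_{yx}\ge0$ on unordered pairs of distinct tables in $\Omega$, and for $g:\Omega\to\mathbb R$, write

$$D=\sum_{\{x,y\}}w_{xy}\,d(x,y),\qquad \mathcal E(g)=\sum_{\{x,y\}}w_{xy}\,(g(x)-g(y))^2 .$$

**Lemma 1.** *Let $\rho>0$, and let $u(x,j)$ be real numbers, for $x\in\Omega$ and finitely many $j$. Let $A$ be the supremum of $\sum_{x,j}u(x,j)\varphi_j(x)$ over nonnegative $\varphi$ satisfying (1) on $\Omega$, either with or without the normalization $\sum_j\varphi_j(x)=1$ for all $x$. If $A$ is finite, there are weights $w$ and a function $a:\Omega\to\mathbb R$ such that*

$$A=\sum_xa(x)+\rho D, \tag{2}$$

$$\sum_x\bigl(u(x,j)-a(x)\bigr)g(x)^2\le\mathcal E(g)\qquad\text{for all }j\text{ and }g. \tag{3}$$

*Without the normalization, one can take $a=0$.*

*Proof.* The function $(\sqrt p-\sqrt q)^2=p+q-2\sqrt{pq}$ is convex on the nonnegative quadrant, so the program is convex. The constant uniform $\varphi$ is feasible, lies in the interior of the orthant, and satisfies (1) strictly for $x\ne y$. A convex program with finite value and such a point has Lagrange multipliers with no duality gap [16, Theorem 28.2]. Thus there are $w\ge0$ and $a$, with $a=0$ if there is no normalization, such that

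$$A=\sum_xa(x)+\rho D+\sup_{\varphi\ge0}\Bigl[\sum_{x,j}\bigl(u(x,j)-a(x)\bigr)\varphi_j(x)-\sum_{\{x,y\}}w_{xy}H(\varphi(x),\varphi(y))\Bigr].$$

The bracket is positively homogeneous of degree one in $\varphi$, and its supremum is finite. So the supremum is zero, which gives (2). For (3), take $\varphi_j=g^2$ with all other coordinates zero, and use $\bigl||g(x)|-|g(y)|\bigr|\le|g(x)-g(y)|$. ∎

### 4.2 Algorithm

Let $\nu$ be a strictly positive distribution on $\Omega$, and let $T>0$. Consider the continuous-time chain that jumps from $x$ to $y$ at rate $w_{xy}/\nu(x)$. It is reversible with respect to $\nu$, and it need not be irreducible. On input $x\in\Omega$, the algorithm PATH works as follows.

1. Choose $\tau$ uniformly from $[0,T]$ and set $Z_\tau=x$.
2. Run two independent copies of the chain from $x$. Use one to fill the times from $\tau$ up to $T$, and the other to fill the times from $\tau$ down to $0$.
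3. Publish the entries that are constant along the path $Z=(Z_t)_{0\le t\le T}$, and hide the others.

The output is a function of $Z$ alone, and every published value is true.

**Lemma 2.** *Suppose the input $X$ of PATH has distribution $\nu$.*

*(a) The expected number of hidden entries is at most $2TD$.*

*(b) For every function $F$, $\ \mathbb E[F(X)\mid Z]=\frac1T\int_0^TF(Z_t)\,dt$.*

*(c) If $\sum_x\nu(x)F(x)g(x)^2\le\mathcal E(g)$ for all $g$, then $\mathbb E\exp\int_0^TF(Z_t)\,dt\le1$.*

*Proof.* By reversibility and the Markov property, for each fixed $\tau$ the path $Z$ is the stationary chain on $[0,T]$. Hence $\tau$ is independent of $Z$. Since $X=Z_\tau$, part (b) follows.

The expected number of jumps from $x$ to $y$ is $Tw_{xy}$. Each hidden entry changes in some jump, so summing $Tw_{xy}d(x,y)$ over ordered pairs gives (a).

For (c), let $\mathcal L$ be the generator. It is self-adjoint on $L^2(\nu)$, and $\langle g,\mathcal Lg\rangle_\nu=-\mathcal E(g)$. The hypothesis says that $\mathcal L+F$ is negative semidefinite, where $F$ acts by multiplication. By the Feynman–Kac formula, the expectation equals $\langle 1,e^{T(\mathcal L+F)}1\rangle_\nu\le1$. ∎

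### 4.3 Proof of Theorem 1

We prove part (a) for arbitrary real payoffs $v(x,j)$ and any $M\ge2$ actions, since Theorem 2 needs this form. For claims, $v(x,j)=f_j(x)-\theta$ and $v(x,0)=0$.

Put $\Omega=\Sigma^n$ and $u(x,j)=\mu(x)v(x,j)$. Apply Lemma 1 with the normalization, so that $A$ is the payoff of the best $\rho$-stable attack.

A blind hiding scheme is a stochastic matrix $\kappa(y\mid x)$. The payoff of the best attack against it is

$$\mathrm{val}(\kappa)=\sum_y\max_j\sum_x\kappa(y\mid x)\,u(x,j).$$

Let $\mathcal K$ be the set of blind hiding schemes with $\mathrm{val}(\kappa)\le A$. This set is convex and compact.

If $D=0$, then $w=0$, and (3) gives $u(x,j)\le a(x)$ for all $x,j$. By (2), publishing the whole table is then in $\mathcal K$, and we are done. Otherwise set

$$T=\frac{\ln M}{\rho D}.$$

**Bounding the payoff.** Fix any strictly positive distribution $\nu$, not necessarily related to $\mu$, and let $\kappa$ be the corresponding PATH scheme. In this step we take the input $X$ to have distribution $\nu$. Define

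$$I_j=\int_0^T\frac{u(Z_t,j)-a(Z_t)}{\nu(Z_t)}\,dt .$$

By (3) and Lemma 2(c), $\mathbb E\,e^{I_j}\le1$ for each $j$. Jensen's inequality gives

$$\mathbb E\max_jI_j\le\ln\sum_j\mathbb E\,e^{I_j}\le\ln M .$$

The output $Y$ is a function of $Z$. Using Lemma 2(b), stationarity, and (2), we obtain

$$\begin{aligned}
\mathrm{val}(\kappa)&=\mathbb E\max_j\mathbb E\!\left[\frac{u(X,j)}{\nu(X)}\,\middle|\,Y\right]
\le\mathbb E\max_j\frac1T\int_0^T\frac{u(Z_t,j)}{\nu(Z_t)}\,dt\\
&=\sum_xa(x)+\frac1T\,\mathbb E\max_jI_j
\ \le\ \sum_xa(x)+\rho D=A .
\end{aligned}$$

So $\kappa\in\mathcal K$.

**Bounding the cost on every table.** Let $c_\kappa(x)$ be the expected number of entries that $\kappa$ hides on input $x$. By Lemma 2(a), for every strictly positive $\nu$,

$$\min_{\kappa\in\mathcal K}\sum_x\nu(x)c_\kappa(x)\le2TD=\frac{2\ln M}{\rho}.$$

The left side is continuous in $\nu$, so the inequality holds for every distribution $\nu$. The sum is bilinear in $\nu$ and $\kappa$. The minimax theorem therefore gives one $\kappa\in\mathcal K$ with $c_\kappa(x)\le2\ln M/\rho$ for all $x$. This proves (a).

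**The converse.** Let $\varphi$ be an optimal $\rho$-stable attack. Given $Y$, the adversary replaces each NULL by a fixed symbol, obtaining a table $Y'$, and plays $\varphi(Y')$. All payoffs lie in $[-\theta,1-\theta]$, and $d(X,Y')\le d(X,Y)$. Compared with playing $\varphi(X)$, he loses at most

$$\mathbb E\,\mathrm{TV}(\varphi(X),\varphi(Y'))\le\mathbb E\sqrt{\rho\,d(X,Y')}\le\sqrt{\rho h}.$$

This proves (b). ∎

### 4.4 Consequences

We use the elementary inequality

$$p\le(1+\eta)q+(1+1/\eta)\bigl(\sqrt p-\sqrt q\bigr)^2\qquad(p,q\ge0,\ \eta>0). \tag{4}$$

*Proof of Corollary 1.* Take $1+\eta=e^\varepsilon$ in (4), and sum over a set of actions. For $\varepsilon\le1$ we have $1+1/\eta=1/(1-e^{-\varepsilon})\le2/\varepsilon$. Hence every $\rho$-stable attack is $(\varepsilon,2\rho/\varepsilon)$-differentially private. Now apply Theorem 1(a) with $\rho=\varepsilon\delta/2$.

For the converse, if probabilities satisfy $p\le e^\varepsilon q+\delta$, then $p-q\le(1-e^{-\varepsilon})p+\delta\le\varepsilon+\delta$. So one changed entry moves a private attack by at most $\varepsilon+\delta$ in total variation. The argument for Theorem 1(b) then applies. ∎

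*Proof of Theorem 2.* Fix any distribution $\mu$. Section 4.3 gives a scheme that hides at most $2\ln M/\rho=\gamma h$ entries in expectation on every table. By Markov's inequality, on each table it hides more than $h$ entries with probability at most $\gamma$. Against this scheme, the given algorithm earns at least $(1-\gamma)\sum_x\mu(x)c(x)$. Some $\rho$-stable algorithm therefore earns at least as much. Thus

$$\min_\mu\ \max_{\varphi\ \rho\text{-stable}}\ \sum_x\mu(x)\Bigl(\sum_j\varphi_j(x)v(x,j)-(1-\gamma)c(x)\Bigr)\ge0 .$$

The $\rho$-stable algorithms form a compact convex set, so the minimax theorem yields one $\varphi$ that works for every $x$. Its privacy follows from the preceding proof. ∎

Theorem 1 also lets us bound the cost without designing a scheme. The next corollary is an example. It allows the claims to depend on the table in any way.

**Corollary 2.** *Suppose the unmarked entries are independent, $\Pr[E_j]\le\theta$ for all $j$, and $0<\gamma\le1/2$. Then $\mathrm{Leak}(h)\le3\gamma$ for some $h=O\bigl(\gamma^{-2}\ln M\sqrt{nM\ln(1/\gamma)}\bigr)$.*

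*Proof.* Put $N=(2e/\gamma)^M$, $R=\sqrt{2n\ln(N/\gamma)}$, and $\rho=\gamma^2/R$. Let $\varphi$ be $\rho$-stable. Classify the tables by rounding each coordinate of $\varphi(x)$ down to a multiple of $\gamma/M$. There are at most $N$ classes, and within a class $\varphi$ varies by at most $\gamma/2$ in total variation.

Call a class heavy if its probability is at least $\gamma/N$. The other classes have total probability at most $\gamma$. By the bounded differences inequality [17], two sets of probability at least $p$ in a product space are within distance $\sqrt{2n\ln(1/p)}$. So any two heavy classes are within distance $R$, and on their union $\varphi$ varies by at most $\gamma+\sqrt{\rho R}=2\gamma$.

A constant attack has advantage at most zero. Hence $\mathrm{Stab}(\rho)\le3\gamma$, and Theorem 1(a) completes the proof. ∎

## 5 Algorithm for Always-Safe Publishing

In this section we prove Theorem 3.

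### 5.1 Lower Bound

Consider a $\theta$-safe editing scheme of cost $h$, and a stable bet $\varphi$. Draw $X'$ from the conditional distribution of $X$ given $Y$, using fresh randomness. Then $(X',Y)$ has the same distribution as $(X,Y)$, so $\mathbb E\,d(X,X')\le2h$. Moreover,

$$\mathbb E\bigl[\varphi_j(X')\mathbf 1_{E_j}\bigr]=\mathbb E\bigl[\varphi_j(X')\Pr[E_j\mid Y]\bigr]\le\theta\,\mathbb E\,\varphi_j(X).$$

Apply (4) with $p=\varphi_j(X)$, $q=\varphi_j(X')$, and $\eta=\gamma/\theta$. Multiplying by $\mathbf 1_{E_j}$, summing over $j$, and using stability gives

$$\mathbb E\sum_j\varphi_j(X)\mathbf 1_{E_j}\le(\theta+\gamma)\,\mathbb E\sum_j\varphi_j(X)+\frac{\theta+\gamma}{\gamma}\cdot2h .$$

Hence $\mathrm{Gain}(\theta+\gamma)\le2h/\gamma$.

### 5.2 Algorithm

We may assume that $\mathrm{Gain}(\theta)$ is finite. Then $\Pr[E_j]\le\theta$ for every $j$, since otherwise constant bets would have unbounded gain.

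Apply Lemma 1 without the normalization, taking $\Omega$ to be the support of $\mu$, $\rho=1$, and $u(x,j)=\mu(x)(f_j(x)-\theta)$. We obtain weights with $D=\mathrm{Gain}(\theta)$. Set

$$\nu=\mu,\qquad T=\frac1\gamma\ln\frac{2mn}\gamma,\qquad p=\frac1{2n}.$$

Call a path *bad* if $\frac1T\int_0^Tf_j(Z_t)\,dt>\theta+\gamma$ for some $j$. The algorithm runs PATH and tosses an independent coin that shows heads with probability $p$. If the path is bad or the coin shows heads, it *refuses* and hides every entry. Otherwise it publishes the output of PATH. The coin prevents a refusal from revealing too much.

**Safety.** Apply Lemma 2(c) to $F=f_j-\theta$. Markov's inequality and a union bound give

$$\Pr[\text{bad}]\le me^{-\gamma T}=\gamma p .$$

Suppose the adversary is told whether the algorithm refused, and is shown the whole path if it did not. The published table is a function of this information, so it suffices to bound his confidence.

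If the algorithm did not refuse, his confidence in $E_j$ is the time average of $f_j$, by blindness and Lemma 2(b). This is at most $\theta+\gamma$. If it refused, then

$$\Pr[E_j\mid\text{refusal}]\le\frac{p\Pr[E_j]+\Pr[\text{bad}]}{p}\le\theta+\gamma .$$

**Cost.** By Lemma 2(a), the cost is at most

$$2TD+n(p+\gamma p)\le2T\,\mathrm{Gain}(\theta)+1 .$$

This proves Theorem 3. ∎

## 6 Optimality of the Bounds

In this section we prove Theorem 4. Each sensitive bit will follow a clipped linear model of part of the table. Set

$$r=\left\lfloor\left(\frac{\alpha}{24\varepsilon}\right)^2\right\rfloor,\qquad G=\left\lfloor\frac\varepsilon\delta\right\rfloor,\qquad B=rG,\qquad \ell=8k .$$

Then $r\ge64$ and $\alpha^2/(2304\,\varepsilon\delta)\le B\le\delta^{-2}\le e^{2k}$.

### 6.1 The Instance

A *sign pattern* is a map $g:[r]\times[\ell]\to\{-1,1\}$. For $z\in[\ell]^r$, let

$$\sigma_g(z)=\sum_{i=1}^rg(i,z_i),\qquad F_g(z)=\min\Bigl\{1,\ \max\bigl\{0,\ \sigma_g(z)/\sqrt r-4\bigr\}\Bigr\}.$$

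Call $g$ *admissible* if the average of $F_g$ over $[\ell]^r$ is at most $1/2$. Call a nonempty box $C=C_1\times\dots\times C_r\subseteq[\ell]^r$ *small* if $\sum_i|C_i|\le rk$.

**Lemma 3.** *There is a list of at most $re^{O(k)}$ admissible patterns with the following property. For every small box $C$, there is a distribution $\pi_C$ on the list such that $\Pr_{g\sim\pi_C}[F_g(z)=1]\ge0.9$ for every $z\in C$.*

*Proof.* Let $P$ be the uniform distribution on patterns. Fix a small box $C$ and a point $z\in C$. Let $Q$ make all signs independent, where $g(i,s)$ has mean $8/\sqrt r$ if $s\in C_i$ and mean zero otherwise. The likelihood ratio $\lambda_C=Q/P$ satisfies

$$\mathbb E_P\lambda_C^2=(1+64/r)^{\sum_i|C_i|}\le e^{64k}.$$

Under $Q$, the sum $\sigma_g(z)$ has mean $8\sqrt r$. Hoeffding's inequality gives $Q[F_g(z)<1]\le e^{-9/2}<0.012$.

Now let $z'$ be uniform in $[\ell]^r$ and independent of $g\sim Q$. Then $\sigma_g(z')$ is a sum of $r$ independent signs, with mean at most $(8/\sqrt r)\,rk/\ell=\sqrt r$. So $F_g(z')>0$ with probability less than $0.012$. By Markov's inequality, $g$ is inadmissible with probability at most $0.024$.

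Let $W_z$ be the event that $g$ is admissible and $F_g(z)=1$. We have shown that $Q[W_z]\ge0.964$.

Put $\Lambda=100e^{64k}$ and $\bar\lambda_C=\min\{\lambda_C,\Lambda\}$. Then $\mathbb E_P(\lambda_C-\bar\lambda_C)\le\mathbb E_P\lambda_C^2/\Lambda\le0.01$. The variable

$$\xi_{C,z}=\bar\lambda_C\,(\mathbf 1_{W_z}-0.9)$$

thus has mean at least $0.05$ under $P$, and it lies in an interval of length $\Lambda$.

Draw $N=\lceil400r\ell\Lambda^2\rceil$ independent patterns from $P$. By Hoeffding's inequality, the sum of $\xi_{C,z}$ over the sample is nonpositive with probability at most $e^{-N/(200\Lambda^2)}\le e^{-2r\ell}$. There are at most $2^{r\ell}\ell^r\le4^{r\ell}$ pairs $(C,z)$. So for some sample all these sums are positive.

Keep the admissible members of this sample, and let $\pi_C$ be proportional to $\bar\lambda_C$ on them. Positivity of the sums gives the required property. ∎

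The table consists of $G$ groups, each of $r$ blocks. A block has $\ell$ binary entries, exactly one of which is $1$. The positions of the ones are independent and uniform, so each group is described by a uniform $z\in[\ell]^r$.

For each group and each pattern $g$ in the list, there is a negative entry that equals $1$ with probability $F_g(z)$, independently given the table. The corresponding claim says that this entry is $1$.

We have $n=B\ell$ and $m\le Be^{O(k)}$, so $\ln(mn)=O(k)$. Every claim has probability at most $1/2$. Publishing one fixed table from the support is therefore $1/2$-safe, and it alters at most two entries per block. Hence $\mathrm{Edit}(1/2)\le2B$.

### 6.2 Private Attacks Fail

Let $\varphi$ be $(\varepsilon,\delta)$-differentially private. Since $\mathbb Ef_j\le1/2$, its advantage is at most $\sum_{j\ge1}\mathrm{Cov}(\varphi_j,f_j)$.

Fix a group, and let $J$ be the set of its claims. Let $X^i$ be $X$ with block $i$ resampled. Reveal the blocks one at a time, and write $\Delta_i$ for the resulting martingale differences.

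For $j\in J$, we have $|\Delta_if_j|\le2/\sqrt r$ if block $i$ is in the group, and $\Delta_if_j=0$ otherwise. By Jensen's inequality, $\mathbb E|\Delta_i\varphi_j|\le\mathbb E|\varphi_j(X)-\varphi_j(X^i)|$. Therefore

$$\mathrm{Cov}(\varphi_j,f_j)=\sum_i\mathbb E[\Delta_i\varphi_j\,\Delta_if_j]\le\frac2{\sqrt r}\sum_{i\text{ in the group}}\mathbb E\bigl|\varphi_j(X)-\varphi_j(X^i)\bigr| . \tag{5}$$

The tables $X$ and $X^i$ differ in at most two entries. Applying privacy twice, for every set $I$ of actions we get

$$\varphi(X)(I)\le e^{2\varepsilon}\varphi(X^i)(I)+(1+e^\varepsilon)\delta\le(1+3\varepsilon)\,\varphi(X^i)(I)+3\delta ,$$

and likewise with the tables exchanged. Split $J$ according to the sign of $\varphi_j(X)-\varphi_j(X^i)$, and apply these inequalities to the two parts. This gives

$$\mathbb E\sum_{j\in J}\bigl|\varphi_j(X)-\varphi_j(X^i)\bigr|\le6\varepsilon\,\mathbb E\,\varphi(X)(J)+6\delta .$$

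Substitute this into (5) and sum over the $G$ groups. The advantage is at most

$$12\sqrt r\,(\varepsilon+G\delta)\le24\varepsilon\sqrt r\le\alpha .$$

This proves part (a).

### 6.3 An Attack That Survives Hiding

Given a partial table, the adversary forms a candidate set $C_i$ for each block. If the block's $1$ is visible, $C_i$ consists of its position. Otherwise $C_i$ is the set of hidden positions in the block. In both cases $C_i$ contains the true position.

He chooses a group uniformly at random. If its box $C$ is small, he asserts a claim of that group drawn from $\pi_C$. Otherwise he abstains.

By Lemma 3, with probability at least $0.9$ an asserted claim has $F_g(z)=1$, and such a claim is true almost surely. So an assertion pays at least $0.4$ in expectation, even if the scheme reads the negative entries.

If $t$ entries are hidden, the candidate sets have total size at most $B+t$. At most a fraction $(B+t)/(kB)$ of the groups then have a box that is not small. The expected payoff is thus at least

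$$0.4\left(1-\frac1k-\frac t{kB}\right).$$

This bound is linear in $t$. It is at least $0.36$ when $t\le kB/20$, and its expectation is at least $0.36$ when $\mathbb E\,t\le kB/20$. This proves part (b). ∎

## 7 Conclusions

We studied how many entries must be hidden to protect individuals from every inference technique, when the data distribution is known. Up to a logarithmic factor, the answer is determined by attacks that are stable in Hellinger distance. The dual of the best stable attack is a reversible chain on tables, and hiding the entries that change along its path reduces every attack to the stable level. The same argument converts erasure-robust algorithms into approximately private ones, and we gave instances showing that the bounds are of optimal order.

The weights of the chain come from a convex program with variables for every possible table, so its size is in general exponential in $n$. It remains open to find good weights efficiently for compactly described distributions.
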